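# A short convergence proof for a deterministic algorithm in convex multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baucke, Downward and Zakeri proposed a decomposition algorithm that keeps upper and lower bounds on each value function and steers its forward pass towards the largest probability-weighted gap. Their main theorem is that the gaps at the generated states tend to zero.

We give a short proof in their setting: convex problems on a finite scenario tree, with compact state sets, extended relatively complete recourse and a valid slope bound in the upper approximations. The gaps met in an iteration are at most a constant times the improvement made in that iteration, and the improvement vanishes by Dini's theorem. No bound on the slopes of the cuts is needed, and no subsequences or covering arguments are used. An example shows that the theorem must be read along the iterations in which a state is actually generated.

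*Keywords:* dynamic programming, multistage, SDDP, deterministic sampling, Dini's theorem

## 1. Introduction

Stochastic dual dynamic programming (SDDP), introduced in [11], solves convex multistage problems by building cutting-plane models of the value functions along randomly sampled paths of a scenario tree. Its almost-sure convergence for general convex costs is established in [6]. Baucke, Downward and Zakeri [3] remove the randomness. They maintain upper bounds as well, and always move to the child whose bounds disagree the most.

The main result of [3], Theorem 3.2 there, states that the two bounds meet in the limit at the generated states. Its proof imports from [6] a Lipschitz constant common to all the cutting-plane models. It then uses compactness to compare states from different iterations, and passes the limit backwards through the stages, first on a path and then on a tree.

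Several later analyses cover methods of this kind. The closest to ours is that of Akian, Chancelier and Tran [1]. They obtain uniform convergence of the bounds from a common Lipschitz constant and the Arzelà–Ascoli theorem, extract convergent subsequences of states and controls, and argue by backward induction on accumulation points. The analyses in [9, 13, 5] count well-separated trial points. For random sampling, Leclère [10], following [4], charges the gap to the improvements made along the forward path, and uses Lipschitz continuity to turn these into increases of a bounded potential. Each of these SDDP analyses needs Lipschitz control of the approximations that is uniform over the iterations.

Our observation is that in the convex setting this control can be skipped, along with all comparison of states from different iterations. The bounds are monotone in the iteration number. Their limits are convex and hence continuous, so by Dini's theorem the improvement per iteration tends to zero uniformly. One inequality along a single forward path then finishes the proof.

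The ingredients are known, and our contribution is the shorter route through them. The one-step gap inequality is that of [3], in the form used in [1]. Bounding the gap by the improvement is in the spirit of [4, 10]. Uniform convergence of monotone approximations was already used in two-stage stochastic decomposition [7], and is studied for SDDP in [2].

Section 2 gives two elementary facts about convex functions and illustrates the argument on Kelley's method. Section 3 describes the algorithm, proves the theorem and discusses its scope. The conditions on the problem data are listed in Appendix A.

## 2. Preliminaries

We use two textbook facts without proof. Partial minimisation of a jointly convex function preserves convexity. A finite convex function on a relatively open convex set is continuous and has a subgradient at every point of that set [12, Theorems 10.1 and 23.4].

### 2.1. Approximations of convex functions

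The first lemma is Dini's theorem applied to convex functions. It is a special case of [12, Theorem 10.8], and we include its proof.

**Lemma 2.1.** *Let $\mathcal O\subset\mathbb R^d$ be convex and relatively open, and let $\mathcal X\subset\mathcal O$ be non-empty and compact. Let $h^k:\mathcal O\to\mathbb R$ be a monotone sequence of convex functions that is bounded at each point. Then*

$$\lim_{k\to\infty}\ \max_{x\in\mathcal X}|h^k(x)-h^{k-1}(x)|=0.$$

*Proof.* The pointwise limit $h$ is finite and convex on $\mathcal O$, so it is continuous, as is each $h^k$. For $\epsilon>0$, the compact sets $\{x\in\mathcal X:|h^k(x)-h(x)|\ge\epsilon\}$ decrease with $k$ and have empty intersection. They are therefore eventually empty, and $h^k\to h$ uniformly on $\mathcal X$. □

Next we recall the upper-bound function of [3]. Fix a norm on $\mathbb R^d$ and a constant $\alpha\ge0$. An affine function $\mu+\langle\lambda,\cdot\rangle$ is $\alpha$-Lipschitz exactly when the dual norm of $\lambda$ is at most $\alpha$.

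**Definition 2.1.** For a finite set $D\subset\mathbb R^d\times\mathbb R$, let

$$H_D(x)=\sup\{\ell(x):\ \ell\text{ is affine and }\alpha\text{-Lipschitz},\ \ \ell(y)\le\theta\ \ \forall (y,\theta)\in D\}.$$

Thus $H_\emptyset\equiv+\infty$. Directly from the definition, $H_D$ is convex, does not increase when $D$ grows, and satisfies

$$H_D(x)\le\theta+\alpha\|x-y\|,\qquad\forall (y,\theta)\in D. \tag{2.1}$$

**Lemma 2.2.** *Let $W$ be convex and $\alpha$-Lipschitz on a non-empty compact convex set $\mathcal X$. There is a function $\widehat W:\mathbb R^d\to\mathbb R$, equal to $W$ on $\mathcal X$, such that $H_D\ge\widehat W$ whenever all $(y,\theta)\in D$ satisfy $y\in\mathcal X$ and $\theta\ge W(y)$.*

*Proof.* The function $\widehat W(x)=\min_{z\in\mathcal X}\{W(z)+\alpha\|x-z\|\}$ is convex and $\alpha$-Lipschitz on $\mathbb R^d$, and equals $W$ on $\mathcal X$. An affine function $\ell$ supporting it at $x$ is $\alpha$-Lipschitz and satisfies $\ell(y)\le W(y)\le\theta$ for $(y,\theta)\in D$. Hence $H_D(x)\ge\ell(x)=\widehat W(x)$. □

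### 2.2. The single-stage case

Kelley's method [8] already shows the idea. Let $W$ be finite and convex on $\mathcal O$, with $\mathcal X\subset\mathcal O$ as in Lemma 2.1. At iteration $k$, the method finds a minimiser $x^k\in\mathcal X$ of the current model $\underline W^{k-1}\le W$ and adds a cut that is exact at $x^k$. Therefore

$$0\le W(x^k)-\min_{\mathcal X}W\le\underline W^k(x^k)-\underline W^{k-1}(x^k).$$

The error is at most the improvement, which tends to zero by Lemma 2.1.

## 3. Multistage setting

### 3.1. The problem and the algorithm

Let $\mathcal N$ be the vertex set of a finite tree with leaves $\mathcal L$ and root $0\notin\mathcal L$. Vertex $n$ has children $R(n)$, probability $p_n>0$ and state set $\mathcal X_n$. For $n\notin\mathcal L$, the feasible controls at state $x$ are

$$\mathcal F_n(x)=\{u\in\mathcal U_n(x): f_m(x,u)\in\mathcal X_m\ \ \forall m\in R(n)\}.$$

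For a family of functions $W=(W_m)$, define

$$(\mathcal B_nW)(x)=\min_{u\in\mathcal F_n(x)}\Big\{C_n(x,u)+\sum_{m\in R(n)}\frac{p_m}{p_n}W_m(f_m(x,u))\Big\}. \tag{3.1}$$

The operator $\mathcal B_n$ preserves order and depends on $W_m$ only through its values on $\mathcal X_m$. The value functions are given at the leaves and satisfy $V_n=\mathcal B_nV$ elsewhere. We seek $V_0(\hat x_0)$.

The conditions of Appendix A hold throughout. They supply a relatively open convex set $\mathcal O_n\supset\mathcal X_n$ on which (3.1) is feasible. Suppose that each $W_m$ is finite, convex and continuous on $\mathcal X_m$. For $x\in\mathcal O_n$, problem (3.1) then minimises a finite lower semicontinuous function over a non-empty compact set. So $\mathcal B_nW$ is finite and convex on $\mathcal O_n$, and hence continuous and subdifferentiable there. Working up from the leaves, this applies to every $V_n$ with $n\notin\mathcal L$.

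The algorithm of [3] keeps $\underline V_n^k=\bar V_n^k=V_n$ at the leaves. Elsewhere it starts from $\underline V_n^0\equiv-\infty$, $\bar V_n^0\equiv+\infty$ and $D_n^0=\emptyset$. Write

$$G_n^k=p_n(\bar V_n^k-\underline V_n^k)$$

for the weighted gap. Iteration $k\ge1$ consists of two passes.

*Forward pass.* Start at $n=0$ with $x_0^k=\hat x_0$. Choose a minimiser $u_n^k$ in $(\mathcal B_n\underline V^{k-1})(x_n^k)$, and set $x_m^k=f_m(x_n^k,u_n^k)$ for all $m\in R(n)$. Move to a child

$$\Phi_n^k\in\arg\max_{m\in R(n)}G_m^{k-1}(x_m^k), \tag{3.2}$$

and repeat until a leaf is reached.

*Backward pass.* Take the non-leaf vertices $n$ of this path in reverse order. Compute

$$\underline\theta_n^k=(\mathcal B_n\underline V^k)(x_n^k),\qquad \bar\theta_n^k=(\mathcal B_n\bar V^k)(x_n^k),$$

and a subgradient $\beta_n^k$ of $\mathcal B_n\underline V^k$ at $x_n^k$. Then set

$$\begin{aligned}
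\underline V_n^k(x)&=\max\{\underline V_n^{k-1}(x),\ \underline\theta_n^k+\langle\beta_n^k,x-x_n^k\rangle\},\\
\bar V_n^k&=H_{D_n^k},\qquad D_n^k=D_n^{k-1}\cup\{(x_n^k,\bar\theta_n^k)\}.
\end{aligned} \tag{3.3}$$

Nothing changes at the other vertices. If a child still has its infinite initial bounds when a subproblem is solved, every feasible control is a minimiser, and the update (3.3) is vacuous and is skipped.

### 3.2. Convergence

We first check that the bounds are valid and become finite.

**Lemma 3.1.** *Let $n\notin\mathcal L$. The functions $\underline V_n^k$ are non-decreasing in $k$, the functions $\bar V_n^k$ are non-increasing in $k$, and*

$$\underline V_n^k\le V_n\ \text{ on }\mathcal O_n,\qquad \bar V_n^k\ge\widehat V_n\ \text{ on }\mathbb R^d, \tag{3.4}$$

*where $\widehat V_n$ extends $V_n|_{\mathcal X_n}$ as in Lemma 2.2. For $k\ge|\mathcal N|$, both bounds are finite convex functions on $\mathbb R^d$.*

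*Proof.* Monotonicity and convexity are built into (3.3). The inequalities (3.4) hold initially, and each update preserves them. Indeed, the new cut lies below $\mathcal B_n\underline V^k\le\mathcal B_nV=V_n$ on $\mathcal O_n$. Likewise $\bar\theta_n^k\ge V_n(x_n^k)$, so Lemma 2.2 applies.

Call a vertex finite if both its bounds are finite. A non-leaf vertex keeps its initial bounds until it is updated with all its children finite, and it is finite from then on. While the root is not finite, consider the last non-finite vertex on the forward path. By (3.2) all its children are finite, so it becomes finite in that iteration. The root is thus finite within $|\mathcal N|$ iterations, and by then so is every other vertex. □

Let $S_k$ be the set of vertices for which iteration $k$ generates a state $x_n^k$. It consists of the vertices of the forward path and all their children.

**Theorem 3.1** ([3, Theorem 3.2]). *Under the conditions of Appendix A, for any choice of minimisers, subgradients and maximal children,*

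$$\lim_{k\to\infty}\ \max_{n\in S_k}\big(\bar V_n^k(x_n^k)-\underline V_n^k(x_n^k)\big)=0. \tag{3.5}$$

*Each of these gaps is non-negative, and (3.5) also holds with $\bar V_n^{k-1},\underline V_n^{k-1}$ in place of $\bar V_n^k,\underline V_n^k$. In particular, $\underline V_0^k(\hat x_0)$ and $\bar V_0^k(\hat x_0)$ both converge to $V_0(\hat x_0)$.*

*Proof.* Take $k>|\mathcal N|$. By Lemma 3.1, $G_n^k\ge0$ on $\mathcal X_n$, and Lemma 2.1 applies to both sequences of bounds at each non-leaf vertex. The improvement made in iteration $k$ therefore vanishes:

$$\Delta_k:=\max_{n\notin\mathcal L}\ \max_{x\in\mathcal X_n}\big(G_n^{k-1}(x)-G_n^k(x)\big)\longrightarrow0. \tag{3.6}$$

Fix $k$, and write $e_n=G_n^{k-1}(x_n^k)$ for $n\in S_k$. Let $n$ be a non-leaf vertex of the forward path. By (3.3), (2.1), monotonicity in $k$ and the choice of $u_n^k$,

$$\begin{aligned}
\underline V_n^k(x_n^k)&\ge\underline\theta_n^k\ge(\mathcal B_n\underline V^{k-1})(x_n^k)=C_n(x_n^k,u_n^k)+\sum_{m\in R(n)}\frac{p_m}{p_n}\underline V_m^{k-1}(x_m^k),\\
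\bar V_n^k(x_n^k)&\le\bar\theta_n^k\le(\mathcal B_n\bar V^{k-1})(x_n^k)\le C_n(x_n^k,u_n^k)+\sum_{m\in R(n)}\frac{p_m}{p_n}\bar V_m^{k-1}(x_m^k).
\end{aligned}$$

Subtracting and multiplying by $p_n$ gives $G_n^k(x_n^k)\le\sum_{m\in R(n)}e_m$. Let $r$ be the largest number of children of a vertex. The definition of $\Delta_k$ and the rule (3.2) now give

$$e_n\le\Delta_k+G_n^k(x_n^k)\le\Delta_k+r\,e_{\Phi_n^k}. \tag{3.7}$$

The path ends at a leaf, where the gap is zero, after at most $T$ steps, $T$ being the depth of the tree. So every vertex of the path satisfies

$$0\le G_n^k(x_n^k)\le e_n\le(1+r+\dots+r^{T-1})\,\Delta_k. \tag{3.8}$$

By (3.2), the children that were not selected satisfy (3.8) too. Divide by $p_n\ge\min_m p_m>0$ and apply (3.6). The last assertion follows because $0\in S_k$ and $V_0(\hat x_0)$ lies between the two bounds. □

### 3.3. Discussion

When the tree is a path, $S_k=\mathcal N$ for every $k$, and we recover the deterministic result [3, Theorem 3.1]. It needs no separate treatment.

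The proof never estimates the slopes $\beta_n^k$. The recourse condition places $\mathcal X_n$ inside a relatively open set on which the limit of the lower bounds is finite, and that is enough. Lipschitz continuity of $V_n$ is used only to make the upper bounds valid. The argument gives no iteration count, for which we refer to [9, 13, 5].

In [3], the limit is written for each fixed non-leaf vertex $n$, although an iteration does not generate a state at every vertex. Theorem 3.1 covers every pair $(n,k)$ for which $x_n^k$ is generated. One might fill in the missing states by keeping the most recent one. Since $G_n^k$ is non-increasing in $k$, the limit over all $k$ then follows at every vertex whose state is renewed infinitely often.

The next example shows that this convention can fail at the remaining vertices. So can filling in the states by running the lower-bound policy through the whole tree. The use of $S_k$ in (3.5) is therefore required by the result itself.

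**Example 3.1.** The root has two equally likely children, a vertex $a$ and a leaf. Vertex $a$ has two equally likely children $b$ and $c$, each followed by a single leaf. All costs are zero, all control sets are $[0,1]$, and $\alpha=1$. Let $\mathcal X_a=[0,1]$ and $\mathcal X_b=\mathcal X_c=[-1,3]$, and let the other state sets be $\{0\}$. The dynamics are $f_a(x,u)=u$ and $f_b(x,u)=f_c(x,u)=x+u$, with $f_m=0$ at the leaves.

The conditions of Appendix A hold. All cuts at $a$, $b$ and $c$ are zero, and every feasible control is optimal in the forward pass. The following run is therefore allowed.

- Iterations 1 and 2 use zero controls and pass through $b$ and $c$ respectively. Afterwards $\bar V_a^2(x)=\bar V_b^2(x)=\bar V_c^2(x)=|x|$.
- Iteration 3 uses $u_0=1$ and $u_a=0$, so that $x_a^3=x_b^3=x_c^3=1$, and passes through $b$. Then $\bar V_b^3(x)=\operatorname{dist}(x,[0,1])$ and $\bar\theta_a^3=\tfrac12$. Hence $\bar V_a^3(x)=x/2$ on $[0,1]$.
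- Every later iteration uses $u_0=0$. Both children of the root have zero gap, and the leaf is selected.

The difference of the bounds remains $\tfrac12$ at the last state in which $a$ was visited. It remains $1$ at the last state generated for $c$. Finally, the lower-bound policy may choose $u_a=1$ at $x_a=0$ in every later iteration, which leads to $x_c=1$ and again to a difference of $1$.

## Appendix A. Technical conditions

We use the conditions of [3], which come from [6], written for a tree.

1. Each $\mathcal X_n\subset\mathbb R^d$ is non-empty, compact and convex, and $\hat x_0\in\mathcal X_0$.
2. For $n\notin\mathcal L$, the multifunction $\mathcal U_n$ has a convex graph and non-empty compact values, and $C_n$ is proper, convex and lower semicontinuous.
3. Each $f_m$ is affine.
4. For $m\in\mathcal L$, the function $V_m$ is finite, convex and continuous on $\mathcal X_m$.
5. For $n\notin\mathcal L$, there is a convex set $\mathcal O_n\supset\mathcal X_n$, open in the affine hull of $\mathcal X_n$, such that for every $x\in\mathcal O_n$ the set $\mathcal F_n(x)$ is non-empty and $C_n(x,\cdot)$ is finite on $\mathcal U_n(x)$.
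6. The parameter $\alpha$ is a Lipschitz constant of $V_n$ on $\mathcal X_n$ for each $n\notin\mathcal L$.

Compactness and convexity of the state sets are used in [3] without being listed in its appendix: the former in its Lemma 3.1, and the latter to make the subproblems convex. Condition 4 is slightly weaker than its counterpart there, which asks for Lipschitz continuity.

Condition 5 is extended relatively complete recourse. One may take for $\mathcal O_n$ the relative interior of the enlarged set $\mathcal X_n'$ of [3].

Condition 6 is the choice of parameter made in [3]. It holds for all sufficiently large $\alpha$, since a finite convex function on a relatively open convex set is Lipschitz on compact subsets [12, Theorem 10.4].
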